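\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\title{The Sharp Dual Rate Ratio for Attack Detection in Generic Nonlinear Systems with One Secure Sensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider attacks on at most $s$ of the $p$ actuators of a nonlinear plant of order $n\ge2$ whose only secure output, a scalar, is sampled $m$ times per hold period. We assume that the hold period is short relative to the Lipschitz constant of the plant, and that different inputs act differently on the state. We show that if $m\ge p+s+1$ and $n\ge p+s$ then, for almost every perturbation of the drift and the sensor, every attack changes some sample within $\lfloor n/(m-p-s)\rfloor+1$ hold periods, whatever the initial state and the commands. For $s\ge1$, neither the ratio nor the number of periods can be improved. In particular, for $m\le p+s$ an open set of plants admits, under suitable bounded commands, an unbounded attack that changes no sample. The same theorem gives reconstruction results valid for all inputs. While a generic plant moves, one output determines its state if the input is known and $m\ge p+1$. It determines both the state and an unknown input if $m\ge2p+1$ and $n\ge2p$. For analytic plants, generic or not, randomly delayed samples at the ratio $p+s+1$ almost surely reveal every persistent change of the output.
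\end{abstract}

\section{Introduction}

An attack on the actuators of a control system is most dangerous when it leaves no trace in the measurements. For linear plants such attacks are governed by the zero dynamics \cite{pdb,tssj}. The sample and hold interface matters here, since it creates zeros of its own and gives the attacker spare degrees of freedom when actuation is faster than sensing \cite{kim}; see \cite{shim} for a survey. In \cite{nhv}, Naghnaeian, Hirzallah and Voulgaris turned this interface into a defense. They sample the secure output $m$ times per hold period and show that the lifted plant has no unstable zero, except possibly one at steady state. Their observability condition is guaranteed at $m=n+1$ for an observable plant of order $n$. Zeros of generic multirate systems are studied in \cite{zba}, and lifted models are used for attack detection in \cite{sch}. These arguments depend on linearity. Moreover, \cite{nhv} leaves open the speed of detection and the usefulness of random delays.

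For nonlinear plants the closest results concern generic observability. Without inputs, $2n+1$ samples of one generic output determine the state \cite{aeyels,takens,syc}. Adjoining $p$ held inputs to the state therefore suggests a ratio of about $2(n+p)$. With known inputs, delay reconstruction works for almost every input sequence \cite{sbdh}, which does not help when an adversary selects the sequence. Oversampling of systems driven by a finite alphabet is considered in \cite{bhms}. The genericity results that cover all real-valued inputs use several sensors. They require more outputs than inputs in continuous and discrete time \cite{gk,av}, at least $p+2$ outputs for single rate sampled systems \cite{amv}, and three outputs to identify one unknown function \cite{bg}.

In this paper we find the exact ratio at which one sensor suffices. Suppose that at most $s$ of the $p$ actuators are attacked at a time, and put
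\[
r=m-p-s .
\]
Our main result, Theorem \ref{main}, assumes nonpathological sampling and an injective action of the input (Assumptions \ref{as1} and \ref{as2}). It shows that $r\ge1$ is enough for almost every choice of the drift and the sensor. Two trajectories with equal samples then coincide or are both at rest, except during at most $2n/r$ hold periods. If $n\ge p+s$, every attack shows within $\lfloor n/r\rfloor+1$ periods. Theorem \ref{conv} shows that the ratio and this delay are both sharp for $s\ge1$. Thus the order of the plant affects how long detection takes, but not the ratio that it requires. Only the drift and the sensor are perturbed, so a control affine plant stays control affine and keeps its input vector fields. The case $s=0$ gives observability for every input with one output, apart from equilibria. Unlike \cite{gk,amv}, we prove injectivity only, and not an immersion property.

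As in the proofs of \cite{takens,syc}, we compare the number of unknowns with the number of independent equations. The new difficulty is that the inputs can make the two trajectories meet, retrace each other or repeat themselves any number of times, and each coincidence can make equations redundant. We record the coincidences in a graph, and an identity between two Euler characteristics shows that they do not help the attacker.

Regarding notation, $|\cdot|$ is the Euclidean norm, $x'$ is the transpose of $x$, and $e_j$ is the $j$th coordinate vector. The norm $\|\cdot\|_{C^1}$ is the supremum over $\mathbb R^n$ of the norms of a function and its derivative.

\section{System Model}

The physical plant is
\[
\dot x=f(x,u_c),\qquad y_c=h(x),
\]
where $x\in\mathbb R^n$ with $n\ge2$, the input lies in an open set $U\subset\mathbb R^p$ with $p\ge1$, the output is scalar, and $f,h$ are $C^1$. The hold applies $u_c(t)=u(k)$ for $kT\le t<(k+1)T$. The output is sampled at the instants $i\tau$, where $\tau=T/m$. We write $\phi_w^t$ for the flow under the constant input $w$. The commands $u(k)$ are arbitrary, so they may come from any controller, including one that also reads corrupted sensors.

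An attack replaces $u(k)$ by $v(k)=u(k)+d(k)\in U$. Here $d(k)$ has at most $s$ nonzero entries, $0\le s\le p$, whose positions may depend on $k$. We then say that $u(k)$ and $v(k)$ are \emph{$s$-close}. A \emph{pair} consists of a trajectory $x$ driven by $u$ and a trajectory $z$ driven by $v$. The two initial states may differ.

A \emph{window} is a finite union of consecutive hold intervals $I_k=[kT,(k+1)T]$. A pair is \emph{silent} on a window if $h(x(i\tau))=h(z(i\tau))$ at all its sampling instants. In that case no detector that uses the commands and the secure samples can tell $z$ from $x$. We call the interval $I_k$
\begin{itemize}
\item \emph{common} if $x(kT)=z(kT)$ and $u(k)=v(k)$;
\item \emph{static} if both $x$ and $z$ are constant on it;
\item \emph{active} if it is neither common nor static.
\end{itemize}
Two equilibria with the same output cannot be separated at any sampling rate. Static intervals are thus the nonlinear counterpart of the steady state zero in \cite{nhv}.

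\section{Actuator Attacks}

We first show what an attacker can achieve on an open set of plants.

\begin{theorem}\label{conv}
Let $1\le s\le p\le n$, $m\ge1$ and $T>0$. There are a plant $f(x,u)=-\kappa x+Bu$ with $U=\mathbb R^p$, $B$ of full column rank and $0<\kappa T<1/2$, a smooth sensor $h$, and $\epsilon>0$ with the following property. For every plant $(f+F(x),h+H(x))$ with $\|(F,H)\|_{C^1}<\epsilon$:

(a) If $m\le p+s$, there is a pair with $x(0)=z(0)$ that is silent forever, with $x$ and $u$ bounded, $|z(t)|\to\infty$ and $|d(k)|\to\infty$.

(b) If $m>p+s$, there is a pair with $x(0)=z(0)$ and $d(0)\ne0$ that is silent on $[0,\lfloor n/r\rfloor T]$.
\end{theorem}

\begin{proof}
Take $B=[I\;\,0]'$. Each of the first $p$ coordinates $\xi$ of a trajectory of the linear plant satisfies
\[
\xi(kT+j\tau)=(1-\beta_j)\xi_k+\beta_j\xi_{k+1},\quad
\beta_j=\frac{1-e^{-\kappa j\tau}}{1-e^{-\kappa T}},
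\]
where $\xi_k=\xi(kT)$ and $1\le j\le m$. The values $\xi_k$ can be assigned freely, and bounded values require only bounded inputs. Choose $\kappa$ so small that
\[
j/m<\beta_j<j/m+1/(2m)\qquad(1\le j<m).
\]
Since $\beta_m=1$, we get $\beta_i+\beta_j\ne1$ for all $i,j$. In particular $\beta_j\ne1/2$.

(a) Define a reference pair on the first coordinate axis by $\bar z(kT)=ke_1$, with $\bar x(kT)=0$ for even $k$ and $\bar x(kT)=-e_1$ for odd $k$. The points visited at the instants $kT+j\tau$, $1\le j\le m$, form a uniformly separated set. Each point determines the index $j$ and the trajectory that visits it.

We can therefore choose a smooth $h$ that equals $c_a'(\,\cdot\,-a)$ on a ball of fixed radius around each such point $a$, where $c_a$ is zero or a coordinate vector of our choice. The reference pair is then silent. For $j\le p$, let the $j$th sample of each interval read coordinate $j$ of $x$. This means that $c_a=e_j$ at the point of $\bar x$ and $c_a=0$ at the point of $\bar z$. For $j>p$, let it read coordinate $j-p$ of $z$.

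Let $\zeta\in\ell_\infty$ collect perturbations of the common initial state, of $u$, and of the first $s$ channels of $v$. The other channels of $v$ follow $u$. For small $\zeta$, the sequence $\Psi(\zeta)$ of sample differences at positive times is linear in $\zeta$. The equation $\Psi(\zeta)=b$ splits into $m$ recursions
\[
(1-\beta_j)\xi_k+\beta_j\xi_{k+1}=\pm b_{km+j},
\]
each for the perturbation of a different coordinate of $x$ or $z$.

If $\beta_j>1/2$, the recursion is stable forward in time from any $\xi_0$. If $\beta_j<1/2$, it is stable backward in time and its bounded solution fixes $\xi_0$. The latter case requires $j<m/2\le p$, so it concerns only $x$. Solving first for $x$, and then for $z$ with $z(0)=x(0)$, gives a bounded right inverse $M$ of $\Psi$.

Now add $(F,H)$, with $\epsilon<\kappa/2$. For the same initial state and input, the new trajectory $\tilde x$ satisfies
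\[
\tilde x(t)-x(t)=\int_0^te^{-\kappa(t-\sigma)}F(\tilde x(\sigma))\,d\sigma .
\]
Hence $\tilde x-x$ has supremum norm $O(\epsilon)$ and Lipschitz constant $O(\epsilon)$ as a function of $\zeta$. The same holds for $z$. On a fixed small ball, the new sample differences are therefore $\Psi+\Psi_1$, where $\Psi_1$ has norm and Lipschitz constant $O(\epsilon)$. For small $\epsilon$, the contraction $b\mapsto-\Psi_1(Mb)$ has a fixed point $b=O(\epsilon)$. Then $\zeta=Mb$ gives a silent pair within $O(\epsilon)$ of the reference pair, which proves (a).

(b) Let $N=\lfloor n/r\rfloor$, $\bar x(kT)=-ke_1$ and $\bar z(kT)=ke_1$. All sample points are now distinct, so each sample can be assigned separately. In each of the first $N$ intervals, let the first $p$ samples read the first $p$ coordinates of $x$, and let the last $s$ read the first $s$ coordinates of $z$. Let the remaining samples, $rN\le n$ in total, read pairwise different coordinates of $x$.

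An unactuated coordinate is read at most once, and its initial value is free. An actuated coordinate of $x$ is read once per interval and at most once more, always with $0<\beta_j<1$. Two readings in one interval determine its two end values, and the other equations are solved outward from there. The coordinates of $z$ are solved forward. So $\Psi$ is again onto, and the same contraction argument applies.
\end{proof}

The commands in Theorem \ref{conv} are specially chosen. The theorem rules out better guarantees that hold for all commands.

\section{Dual Rate Control}

We now show that the attacks of Theorem \ref{conv} are generically the worst possible. Throughout this section $r\ge1$.

\begin{assumption}\label{as1}
For every $u\in U$, the map $f(\cdot,u)$ is Lipschitz with a constant $L$ such that $LT<\pi$.
\end{assumption}

\begin{assumption}\label{as2}
For every $x$, the map $u\mapsto f(x,u)$ is one to one. If $r=1$ and $s\ge1$, so is the map $u\mapsto\phi^T_u(x)$.
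\end{assumption}

The first assumption excludes pathological sampling. By Yorke's theorem \cite{yorke}, a nonconstant periodic solution of an autonomous equation with Lipschitz constant $L$ has period at least $2\pi/L$. Thus
\begin{equation}\label{per}
\text{periodic orbits under constant input have period}>2T.
\end{equation}

The second assumption corresponds to the full column rank input matrix of \cite{nhv}. Both hold for $f=f_0(x)+Bu$ if $B$ has full column rank and $LT\le1$, since Gronwall's inequality gives
\[
|\phi_v^T(x)-\phi_u^T(x)-TB(v-u)|\le(e-2)T|B(v-u)|.
\]
In particular they hold for the plants of Theorem \ref{conv}.

To define genericity we use a random perturbation, in the spirit of \cite{syc}. Let $(F_j,H_j):\mathbb R^n\to\mathbb R^{n+1}$, $j\ge1$, be $C^1$ maps with $\sum_j\|(F_j,H_j)\|_{C^1}<\infty$. We require that their span be uniformly dense in the continuous maps on every compact set. The corresponding \emph{family} of plants is
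\begin{align*}
f_\alpha(x,u)&=f(x,u)+\textstyle\sum_j\alpha_jF_j(x),\\
h_\alpha(x)&=h(x)+\textstyle\sum_j\alpha_jH_j(x),
\end{align*}
with $\alpha\in[-1,1]^{\mathbb N}$. ``Almost every'' refers to independent, uniformly distributed $\alpha_j$.

For example, one may take monomials times $e^{-|x|^2}$ in each component, with rapidly decreasing weights. The perturbations are then analytic and as small as desired. We fix any family whose members satisfy Assumptions \ref{as1} and \ref{as2}, and we usually omit the subscript $\alpha$.

\begin{lemma}\label{elim}
Let $\Psi(\alpha,\zeta)\in\mathbb R^q$ be continuous together with its first partial derivatives, where $\zeta$ ranges over an open set of dimension less than $q$. Call a zero of $\Psi$ \emph{regular} if the vectors $\partial\Psi/\partial\alpha_j$ span $\mathbb R^q$ there. For almost every $\alpha$, there is no regular zero $(\alpha,\zeta)$.
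\end{lemma}

\begin{proof}
Fix a set $J$ of $q$ indices. Consider the zeros at which $\partial\Psi/\partial\alpha_J$ is invertible and $\alpha_J\in(-1,1)^q$. They form a $\sigma$-compact set, so its projection to $\alpha$ is measurable. Fix the coordinates of $\alpha$ outside $J$. By the implicit function theorem, the corresponding section is covered by countably many $C^1$ graphs $\alpha_J=g(\zeta)$. Each $g$ has a null image in $\mathbb R^q$. Now apply Fubini's theorem and take the union over $J$.
\end{proof}

In our applications, each row vector $\eta$ gives
\[
\eta\,\partial\Psi/\partial\alpha_j=\int(F_j,H_j)\,d\mu_\eta
\]
for a compactly supported vector measure $\mu_\eta$ that does not depend on $j$. By density, a zero is regular provided that $\mu_\eta=0$ forces $\eta=0$.

Direct evaluations of $f$ or $h$ contribute atoms to $\mu_\eta$. A flow term $\eta\,\phi^t_w(a)$ contributes the image of $\psi(\sigma)\,d\sigma$, $0\le\sigma\le t$, under $\sigma\mapsto\phi_w^\sigma(a)$. Here $\psi$ solves the adjoint variational equation with $\psi(t)=\eta$. It is continuous, and it vanishes nowhere unless $\eta=0$. This contribution has no atoms if the trajectory is nonconstant.

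\begin{lemma}\label{arcs}
For almost every plant and all $u\ne v$ in $U$, a nonconstant trajectory of $f(\cdot,u)$ lies on a given nonconstant orbit of $f(\cdot,v)$ only for a null set of times.
\end{lemma}

\begin{proof}
Otherwise the trajectory lies on a compact embedded arc of that orbit for a set of times of positive measure. At every nonisolated time of this set the two curves are tangent. The field $g=f(\cdot,v)-f(\cdot,u)$ does not depend on $\alpha$, and it vanishes nowhere by Assumption \ref{as2}. So $f(\cdot,u)$ is a multiple of $g$ at these points.

A set of positive measure contains arithmetic progressions of any given length and any sufficiently small step, by continuity of translation in $L^1$. Take the length $K=n+2p+1$ and a rational step $\delta<T/K$. We obtain a solution of
\[
f(a_j,u)=\nu_jg(a_j),\quad a_j=\phi_u^{j\delta}(a),\quad 0\le j<K.
\]
These are $nK$ equations in the $n+2p+K<nK$ unknowns $(a,u,v,\nu)$. The points $a_j$ are distinct by (\ref{per}), and the atomic part of $\mu_\eta$ is $\sum_j\eta_j\delta_{a_j}$. Hence the solution is regular. Lemma \ref{elim}, applied for each rational $\delta$, completes the proof.
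\end{proof}

\subsection*{The graph of a silent run}

A \emph{run} is a window whose intervals are all active. Consider a pair that is silent on a run of $N\ge1$ intervals. Write $x_i,z_i$, $0\le i\le mN$, for its states at the sampling instants. A \emph{step} is the passage from one instant to the next. In each hold interval a trajectory either rests throughout or moves throughout, and at least one of the two moves.

We form a directed graph $\mathcal G$ whose vertices are the distinct points among the $x_i$ and $z_i$. A moving trajectory that begins a step at $a$ with input $w$ \emph{uses} the edge $(a,w)$. This edge leads from $a$ to $\phi_w^\tau(a)$ and has \emph{label} $w$. Repeated uses give the same edge. A resting trajectory uses a special symbol $*$, which is not an edge. The two symbols used in a step are different, since otherwise the interval would be static or common.

Let $V$ and $E$ be the numbers of vertices and edges, and let $\chi=V-E$. Since $\mathcal G$ is traced by two walks, it has at most two components. Thus $\chi\le2$, and $\chi\le1$ if $\mathcal G$ is connected. If $\chi=2$, then $\mathcal G$ is a forest with two components. The walks are then disjoint simple paths, one of which may be a single point.

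We associate a system of equations with the run. The unknowns are the vertices and the distinct labels. For each interval in which both trajectories move, choose $s$ channels outside which their inputs agree. These conditions confine the labels to a linear space, whose dimension we call $P$. Let $\sim$ be the equivalence relation on vertices generated by $x_i\sim z_i$, and let $V-R$ be its number of classes. The equations are:
\begin{itemize}
\item[(E1)] $\phi_w^\tau(a)=b$ for each edge from $a$ to $b$ with label $w$;
\item[(E2)] $h(a)=h(b)$ for $R$ couples $(a,b)$ that form a spanning forest of $\sim$.
\end{itemize}

Periodic orbits require one modification. The edges with a given label form disjoint directed paths and cycles, because the flow is invertible. Such a cycle with $\ell$ edges lies on a periodic orbit whose least period is $\ell\tau/j$ for an integer $j\ge1$. Hence $\ell>2m$, and the vertices of the cycle are equally spaced in time around the orbit.

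If an orbit of this label carries $c\ge1$ such cycles, we take the $c-1$ time offsets between them as further unknowns. We replace their $c\ell$ equations (E1) by the $c\ell$ equations stating that the flow takes each of their vertices to the next one around the orbit. The flow times are affine functions of the offsets, and the new arcs cover the orbit exactly once. With $o$ the total number of offsets, the number of unknowns minus the number of scalar equations is
\begin{equation}\label{D}
D=n\chi+P+o-R .
\end{equation}

We may also append \emph{rest equations} $f(a,w)=0$ that the pair satisfies, at pairwise distinct vertices $a$. Taking $w$ as a new unknown changes $D$ by $p-n$. If $w$ is $s$-close to an input that is already an unknown, only $s$ new unknowns are needed and $D$ changes by $s-n$.

\begin{lemma}\label{nonneg}
For almost every plant, every silent run has $D\ge0$. This remains true after rest equations are appended.
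\end{lemma}

\begin{proof}
Only countably many systems of equations arise in this way. By Lemma \ref{elim}, it suffices to show that the run is a regular zero of its system whenever the conclusion of Lemma \ref{arcs} holds. Suppose that $\mu_\eta=0$.

The sensor component of $\mu_\eta$ is a combination of the differences $\delta_a-\delta_b$ along a forest. These are linearly independent, so the multipliers of (E2) vanish. The atoms of the drift component come only from the rest equations and sit at distinct points, so those multipliers vanish too.

By Lemma \ref{arcs}, the remaining contributions of different labels are mutually singular. Different orbits of one label are disjoint. So the contribution of each label on each of its orbits vanishes separately. Parametrize such an orbit by time. Then the sum of the densities $\psi$, each extended by zero outside its arc, is zero almost everywhere.

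Suppose that some path of this label on this orbit has an edge with a nonzero multiplier. Take the first such edge along the path, and let $a$ be its tail. The only other arc of this label that can have an endpoint at $a$ is the preceding edge of the path, whose multiplier is zero. The total density therefore has a nonzero jump at $a$, which is a contradiction. Only the arcs coming from cycles remain. They have disjoint interiors, so their multipliers vanish as well.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{count}
For a plant as in Lemma \ref{nonneg}, every silent run of $N$ intervals satisfies
\begin{equation}\label{key}
0\le D\le(n-1)\chi+1-rN .
\end{equation}
If a trajectory rests in some interval of the run, then $\chi=2$ and $D\le2n-1-r-s$.
\end{lemma}

\begin{proof}
Link the two symbols used in each step. Let $\rho$ be the rank of the resulting graph on the $E+1$ symbols, that is, the number of symbols minus the number of linked classes. Exactly $E-\rho$ classes do not contain $*$.

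Linked edges have $\sim$-equivalent tails and $\sim$-equivalent heads. An edge in the class of $*$ has its tail equivalent to its head. We thus obtain a graph $\mathcal Q$ whose vertices are the $V-R$ classes of $\sim$ and whose edges are the $E-\rho$ classes not containing $*$. Both trajectories project to the same walk, which visits every vertex of $\mathcal Q$. So $\mathcal Q$ is connected, and
\[
\chi_{\mathcal Q}:=(V-R)-(E-\rho)\le1 .
\]
Substituting in (\ref{D}) gives the identity
\begin{equation}\label{euler}
D=(n-1)\chi+o+\chi_{\mathcal Q}+(P-\rho).
\end{equation}

To estimate $P-\rho$, insert the intervals one at a time in any order, and insert the steps of each in time order. A step that uses a new edge raises $\rho$ by one. An interval that brings no new label does not raise $P$. An interval that brings a new label raises $P$ by at most $p+s$, and by at most $p$ if one trajectory rests in it.

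We claim that each of the $m$ steps of an interval with a new label uses a new edge. If only one trajectory moves with that label, this follows from (\ref{per}). Suppose that both do, and that some step uses two old edges. Then, at the start of this step, each trajectory stands where the other stood earlier in the same interval. This gives a periodic orbit with period less than $2T$, contrary to (\ref{per}).

Consequently no interval raises $P-\rho$, and an interval with a new edge lowers it by at least one. Since any interval may be inserted first,
\begin{equation}\label{Prho}
P-\rho\le-r,\qquad P-\rho\le-r-s\ \text{ if a rest occurs}.
\end{equation}
We now exclude three cases.

\emph{Case 1: $o\ge1$.} Then $\mathcal G$ has at least $o+1$ edge-disjoint cycles, while its cycle rank is at most $2-\chi$. Hence $\chi\le1-o\le0$ and $(n-1)\chi+o\le1$. Two of these cycles together have more than $4m$ edges, so at least three intervals bring new edges. Then (\ref{euler}) gives $D\le1+1-3<0$, which is impossible. From now on $o=0$.

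\emph{Case 2: a rest occurs and $\chi\le1$.} By (\ref{euler}) and (\ref{Prho}), $D\le n-r-s$. The resting input is $s$-close to the label of the moving trajectory. Appending its rest equation gives $D\le-r<0$, which is impossible. So a rest forces $\chi=2$, and (\ref{euler}) and (\ref{Prho}) give the last assertion of the lemma.

\emph{Case 3: no rest occurs and, in time order, some step uses two old edges.} Just before this step, every vertex visited so far has an outgoing edge. The graph built so far thus has at least as many edges as vertices. Each later vertex comes with a new edge, so $\chi\le0$. The walk in $\mathcal Q$ repeats an edge, so $\mathcal Q$ contains a cycle and $\chi_{\mathcal Q}\le0$. Then $D\le-r<0$, which is impossible.

In the remaining situations every step uses a new edge. This is clear when no rest occurs, and otherwise it follows from $\chi=2$. Hence $\rho=mN$. Since $P\le(p+s)N$, identity (\ref{euler}) yields (\ref{key}).
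\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $m\ge p+s+1$, and consider a family whose members satisfy Assumptions \ref{as1} and \ref{as2}. For almost every plant of the family, the following hold for every pair and every window on which the pair is silent.

(a) At most $2n/r$ intervals of the window are active. If $x=z$ at its beginning, at most $n/r$ are active.

(b) Suppose that $n\ge p+s$, or that no interval of the window is static. Then every maximal run reaches an end of the window. If $x=z$ at the beginning, every maximal run reaches the right end.
\end{theorem}

\begin{proof}
By (\ref{key}), a silent run has $rN\le2n-1$. If $x=z$ at one of its ends, then $\mathcal G$ is connected and $rN\le n$.

We claim that $x=z$ cannot hold at both ends. If it did, then $\chi\le1$, so no rest occurs. Every vertex other than $x_0=z_0$ has an incoming edge, and the final vertex has two. Hence $\chi\le0$, and (\ref{key}) forces $r=N=1$. This means that $\phi_u^T(x_0)=\phi_v^T(x_0)$ for two different $s$-close inputs, contrary to Assumption \ref{as2}.

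(a) Delete the static intervals and concatenate the others. The result is again a silent pair, whose maximal runs are separated by common intervals. By the claim, no run lies between two common intervals. So either one run fills the window, or there are at most two runs, each with $x=z$ at one end. If $x=z$ at the beginning, the claim leaves at most one run, and it starts with $x=z$. This proves (a).

(b) Call an end of a run \emph{parked} if $x\ne z$ there and the adjacent interval is static. An end of a maximal run that lies inside the window is parked or has $x=z$. It therefore suffices to exclude a run each of whose ends is parked or has $x=z$. By the claim, at least one end is parked. So we may assume that $n\ge p+s$.

If $\chi\le1$, then $D\le n-r$. Appending the two rest equations at a parked end gives
\[
D\le(n-r)+(p+s-2n)<0 .
\]

If $\chi=2$, the two paths are disjoint and both ends are parked. When neither path is a single point, their four endpoints are distinct. Four rest equations then give
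\[
D\le(2n-1-r)+2(p+s-2n)<0 .
\]

Otherwise one trajectory, say $x$, rests throughout the run. By Assumption \ref{as2}, it has one and the same input $u$ in the run and in the two adjacent intervals. This input is $s$-close to a label, and the inputs of $z$ in the two adjacent intervals are $s$-close to $u$. Three rest equations at distinct vertices give
\[
D\le(2n-1-r-s)+3(s-n)=2s-n-1-r .
\]
This is negative because $2s\le p+s\le n$. Each case contradicts Lemma \ref{nonneg}.
\end{proof}

The speed of detection follows.

\begin{proposition}\label{speed}
Consider a plant as in Theorem \ref{main}, and let $x(0)=z(0)$ and $d(0)\ne0$. Suppose that $n\ge p+s$, or that $x$ moves in every hold interval. Then some sample taken no later than $(\lfloor n/r\rfloor+1)T$ differs from its attack-free value.
\end{proposition}

\begin{proof}
The interval $I_0$ is not common, and it is not static by Assumption \ref{as2}. If the pair is silent on $[0,NT]$, then all $N$ intervals are active by Theorem \ref{main}(b). Part (a) gives $N\le n/r$.
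\end{proof}

By Theorem \ref{conv}(b), this number of hold periods cannot be reduced. We next allow different initial states, and a detector that ignores discrepancies up to a noise level $\theta$. Put
\begin{align*}
\Delta_k&=|x(kT)-z(kT)|+|d(k)|,\\
\sigma_k&=|f(x(kT),u(k))|+|f(z(kT),v(k))| .
\end{align*}

\begin{proposition}\label{noise}
Consider a plant as in Theorem \ref{main}, with $n\ge p+s$. Let $N=\lfloor2n/r\rfloor$ and $W=I_{k-N}\cup\dots\cup I_{k+N}$.

(a) If a pair is silent on $W$, then $I_k$ is common or static.

(b) Restrict the states at the beginning of $W$ to a compact box in $\mathbb R^n$, and the inputs to a compact box in $U$. If the samples on $W$ differ by at most $\theta$, then
\[
\Delta_k\,\sigma_k\le\omega(\theta),
\]
where $\omega$ does not depend on $k$ or on the pair, and $\omega(\theta)\to0$ as $\theta\to0$. For an analytic plant one can take $\omega(\theta)=C\theta^\gamma$ for some $C,\gamma>0$.
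\end{proposition}

\begin{proof}
If $I_k$ were active, its maximal run would reach an end of $W$. It would then contain at least $N+1>2n/r$ intervals, contrary to Theorem \ref{main}(a). This proves (a).

The initial states and $s$-close inputs allowed in (b) form a compact semialgebraic set. On this set, the largest sample difference $g_1$ and the product $g_2=\Delta_k\sigma_k$ are continuous. By (a), $g_1=0$ implies $g_2=0$, so compactness gives $\omega$.

For an analytic plant both functions are subanalytic. We then apply the \L ojasiewicz inequality \cite[Thm.~6.4]{bm}: continuous subanalytic functions on a compact subanalytic set with $g_1^{-1}(0)\subset g_2^{-1}(0)$ satisfy $|g_2|\le C|g_1|^\gamma$.
\end{proof}

\begin{remark}
Proposition \ref{noise}(a) is also a reconstruction theorem. Take $s=0$, and note that Assumption \ref{as2} forces $n\ge p$. Then for $m\ge p+1$, the inputs and samples on $W$ determine the state on $I_k$ whenever the plant moves there. This holds for every input sequence.

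Take instead $s=p$. Then for $m\ge2p+1$ and $n\ge2p$, the samples alone determine both the state and the input on such an interval. Replacing $s$ by $\min(2s,p)$ gives, in the same way, the identification of an attack on $s$ unknown actuators.
\end{remark}

\begin{remark}
The factor $\sigma_k$ allows for a slow drift through equilibria with equal outputs. Such a drift occurs in linear plants too. If the step response is $te^{-t}$, the unbounded attack $d(k)=\epsilon k$ changes the output by $O(\epsilon)$ at all times. So, contrary to what is asserted in \cite{nhv}, a simple zero at steady state does admit unbounded attacks below a fixed threshold.
\end{remark}

\section{Random Delays}

Theorem \ref{main} perturbs the plant and keeps the sampler uniform. One can instead keep the plant and perturb the sampling instants, a possibility raised in \cite{nhv}. The conclusion is weaker, but the same ratio suffices. The proof adapts the dimension argument of Sontag \cite{sontag}.

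\begin{proposition}\label{delay}
Let $f$ and $h$ be analytic, let Assumption \ref{as1} hold, and let $r\ge1$. Suppose that $m$ samples are taken at random instants in the interior of each hold interval, and that any finite set of these instants has a joint density. Then, with probability one, the following holds for all pairs simultaneously.

If each of $N>2n/r$ consecutive hold intervals contains a time at which $h(x(t))\ne h(z(t))$, then one of the samples in these intervals differs. If $x=z$ at the start of these intervals, $N>n/r$ suffices.
\end{proposition}

\begin{proof}
Fix the window and, in each interval, $s$ channels that contain the attacked ones. There are countably many choices. The pair is then described by a parameter $\zeta$ of dimension $2n+(p+s)N$, or $n+(p+s)N$ if the initial states agree. In either case this dimension is less than $mN$.

Inside $I_k$, the output difference $\varepsilon_k(\zeta,t)$ is analytic. Suppose that it vanishes at a sampling instant but is not identically zero in $t$. Then at that instant $\partial_t^{\nu}\varepsilon_k=0$ and $\partial_t^{\nu+1}\varepsilon_k\ne0$ for some $\nu\ge0$. By the implicit function theorem, the instant is locally a $C^1$ function of $\zeta$. The vectors of $mN$ instants for which the assertion fails therefore lie in countably many $C^1$ images of sets of dimension less than $mN$. They form a null set.
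\end{proof}

The delays may be arbitrarily small. Since the statement holds for all pairs at once, the attacker may even know them in advance.

\section{Conclusion}

Under nonpathological sampling and an injective action of the input, $p+s+1$ samples of one sensor per hold period expose every attack on $s$ actuators of a generic nonlinear plant of order $n\ge p+s$. Detection takes at most $\lfloor n/(m-p-s)\rfloor+1$ hold periods. Both numbers are attained on open sets of plants. The ratio that suffices against all $p$ actuators, $2p+1$, does not depend on the order of the plant.

Several questions remain. Our noise bound has no explicit constant or exponent, and we have not proved a linear bound away from equilibria. The results assume an exact model and provide no efficient detector. Finally, for plants with a prescribed internal structure, such as mechanical systems, Proposition \ref{delay} applies in the analytic case, but the analogue of Theorem \ref{main} within that structure is not settled here.

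\end{document}
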